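# A Short Proof of the DataLens Convergence Theorem via Comparison with Norm Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

The TopAgg algorithm of DataLens (Wang et al., CCS 2021) combines top-$k$ compression, coordinate-wise clipping, stochastic quantization and privacy noise. We give a one-page proof of its convergence theorem, with the same assumptions and constants and for every learning rate. The proof compares the aggregated step with the norm-clipped true gradient, which removes the original dichotomy between gradient descent and signed gradient descent.

The printed statement needs one correction: it has a minimum of two expectations where the original one-step estimate gives the expectation of a minimum. We prove the latter form for all parameters. We also prove the printed form whenever $M\le(d+2)\max\{c,1\}$, where $M$ is the gradient bound, $d$ the dimension and $c$ the clipping constant. For every larger $M$ we give a counterexample to the printed form.

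## 1 Introduction

Differentially private training clips gradients and adds noise to them [2]. DataLens [1] also sparsifies and quantizes the gradient of each teacher model, so that less noise is needed. Its privacy guarantee is a direct application of the Gaussian mechanism. Its main theoretical result is a convergence bound [1, Theorem 6] that accounts for all of these operations together.

The proof in [1, Appendix D] splits the teachers, for each coordinate, into clipped and unclipped ones. It expands the descent term in two ways, around gradient descent and around signed gradient descent, which produces four error terms. Two are estimated directly. A second partition, of the coordinates, and an argument by contradiction are used to show that the other two cannot both be large. We know of no other proof of the theorem, and we ask: *can coordinate-wise clipping be analyzed without tracking which entries are clipped?*

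It can. For learning rates up to the inverse of the smoothness constant, coordinate-wise clipping guarantees at least as much descent as norm clipping, and the descent for norm clipping is explicit. For larger learning rates a crude estimate suffices.

**Technical Contributions.**

- We give a short, self-contained proof of the convergence bound, with and without quantization (Theorem 1). It uses no lemma of [1].
- We determine exactly the triples $(d,c,M)$ for which the bound holds with the minimum outside the expectations, as printed (Theorems 1 and 2).
- For small learning rates, the same proof replaces the factor $d+2$ by $\sqrt d$ and reduces the error terms.

## 2 Preliminaries

### 2.1 Gradient Compression

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. The map $\mathrm{top}_k$ keeps $k$ coordinates of largest absolute value and sets the others to zero. The map $\mathrm{clip}$ truncates each coordinate to $[-c,c]$. It is $1$-Lipschitz, because it is so in each coordinate.

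Write $y\preceq z$ if every $y_i$ lies between $0$ and $z_i$. This relation is transitive, and we have $\mathrm{top}_k(z)\preceq z$ and $\mathrm{clip}(z)\preceq z$. Comparing coordinates gives

$$
\|z-\eta y\|\le\|z\|\qquad\text{if } y\preceq z\text{ and }0\le\eta\le1. \tag{1}
$$

The stochastic sign quantizer replaces each coordinate $z_i\in[-1,1]$ by $\mathrm{sign}(z_i)$ with probability $|z_i|$, and by $0$ otherwise.

### 2.2 Smoothness

If $\nabla f$ is $L$-Lipschitz, integration along a segment gives

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{2}
$$

## 3 Method Overview

Let $g=\nabla f(x)$, let $\gamma$ be the learning rate, and put $\eta=L\gamma$. By (2), a step from $x$ to $x-\gamma y$ lowers $f$ by at least $\gamma\,q(y)$, where

$$
q(y)=\langle g,y\rangle-\tfrac\eta2\|y\|^2 .
$$

We evaluate $q$ at three vectors: the mean step $u$ of the algorithm, the coordinate-wise clipped gradient $h$, and the norm-clipped gradient $w$. The vector $u$ is close to $h$ because clipping is Lipschitz. For $\eta\le1$ we have $q(h)\ge q(w)$, because $w\preceq h\preceq g$. Finally, $q(w)$ can be computed exactly.

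## 4 Convergence Analysis of TopAgg

We first state and prove the bound, and then show that the correction to its printed form is necessary.

### 4.1 The Convergence Bound

**Setup and Assumptions.** The model is that of [1, Section 4.3]. The objective $f=\frac1N\sum_{n=1}^NF_n$ has an $L$-Lipschitz gradient and a minimizer $x^*$. Starting from $x_0$, the iterates are

$$
x_{t+1}=x_t-\frac\gamma N\sum_{n=1}^N\Big(Q\big(\mathrm{clip}(\mathrm{top}_k(\nabla F_n(x_t))),\xi_t\big)+Z_{t,n}\Big).
$$

At every point $x$, the vectors $g=\nabla f(x)$ and $g_n=\nabla F_n(x)$ satisfy

$$
\frac1N\sum_n\|g_n\|^2\le M^2,\qquad
\frac1N\sum_n(g_n-g)_i^2\le\sigma_i^2\ \ (1\le i\le d),\qquad
\|g_n-\mathrm{top}_k(g_n)\|\le\tau_k\|g_n\|.
$$

In particular, $\|g\|\le\frac1N\sum_n\|g_n\|\le M$.

Conditionally on the past, the quantizer satisfies $\mathbb E\,Q(y,\xi_t)=y$ and $\mathbb E\|Q(y,\xi_t)-y\|^2\le\tilde\sigma^2$. Without quantization we take $\tilde\sigma=0$. The Gaussian noise $Z_{t,n}$ is conditionally centered, with $\mathbb E\|Z_{t,n}\|^2=Ak$. This is the normalization used in the proof in [1]; for variance $Ak$ in each coordinate, replace $A$ by $dA$. Sums over time run over the $T$ points $x_0,\dots,x_{T-1}$ at which gradients are taken.

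Put $\kappa=\min\{c,1\}/(d+2)$, $m=\min\{c,M\}$ and $\Delta=f(x_0)-f(x^*)$. The right-hand side of [1, Theorem 6] is

$$
\begin{aligned}
B={}&\min\{\tau_kM^2,\ c(d-k)M\}+L\gamma Ak+\frac{\Delta}{T\gamma}\\
&+\max\{\|\sigma\|^2+\|\sigma\|M,\ 2\|\sigma\|_1\}+2L\gamma(\tilde\sigma^2+m^2).
\end{aligned}
$$

Without quantization, the last term of $B$ is replaced by $L\gamma m^2$.

**Theorem 1** (Convergence of TopAgg). *Under these assumptions, for every $1\le k\le d$, $\gamma>0$ and $T\ge1$,*

$$
\frac\kappa T\sum_t\mathbb E\min\big\{\|\nabla f(x_t)\|^2,\ \|\nabla f(x_t)\|_1\big\}\le B. \tag{3}
$$

*If $M\le(d+2)\max\{c,1\}$ (equivalently, $\kappa M\le c$), or if $L\gamma>1$, then also*

$$
\frac\kappa T\sum_t\min\big\{\mathbb E\|\nabla f(x_t)\|^2,\ \mathbb E\|\nabla f(x_t)\|_1\big\}\le B. \tag{4}
$$

Inequality (4) is printed in [1] with no restriction. Taking expectations in the one-step estimate of [1] and summing gives (3), not (4), and Theorem 2 below shows that the unrestricted (4) is false.

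*Proof.* Let $\eta$ and $q$ be as in Section 3. At a point $x$, put

$$
v_n=\mathrm{clip}(\mathrm{top}_k(g_n)),\qquad u=\frac1N\sum_nv_n,\qquad h=\mathrm{clip}(g).
$$

For a quantity $X$ depending on $x$, write $\overline X=\frac1T\sum_t\mathbb E\,X(x_t)$. Define

$$
\beta=\|\sigma\|+\min\{\tau_kM,\ c\sqrt{d-k}\},\qquad
R=\frac\Delta{T\gamma}+M\beta+\eta(Ak+\tilde\sigma^2).
$$

Term by term, $R+\eta m^2\le B$, with or without quantization.

**Step 1: Descent.** The update is $x_{t+1}=x_t-\gamma(u+e)$. Given the past, $e$ is centered, and $\mathbb E\|e\|^2\le2(Ak+\tilde\sigma^2)$ by convexity of the squared norm. By (2), the conditional expected decrease of $f$ is at least $\gamma q(u)-\gamma\eta(Ak+\tilde\sigma^2)$. The total decrease is at most $\Delta$, so

$$
\overline{q(u)}+M\beta\le R. \tag{5}
$$

**Step 2: The mean step is close to $h$.** Since clipping is $1$-Lipschitz, $v_n-\mathrm{clip}(g_n)$ has norm at most $\tau_k\|g_n\|$. It also has at most $d-k$ nonzero entries, each of size at most $c$. Moreover, $\|\mathrm{clip}(g_n)-h\|\le\|g_n-g\|$. Averaging over $n$ and applying Cauchy–Schwarz gives

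$$
\|u-h\|\le\beta. \tag{6}
$$

**Step 3: The case $\eta\le1$.** We have $h\preceq g$ and $v_n\preceq g_n$. By (1), both $g-\eta h$ and $g-\eta u=\frac1N\sum_n(g_n-\eta v_n)$ have norm at most $M$. Hence, by (6),

$$
q(h)-q(u)=\tfrac12\big\langle(g-\eta h)+(g-\eta u),\ h-u\big\rangle\le M\beta.
$$

Let $w=\min\{1,c/\|g\|\}\,g$, with $w=0$ if $g=0$. Then $w\preceq g$ and $\|w\|\le m\le c$, so $w\preceq h$. The function $q$ is a sum over coordinates, and for each real $a$ the term $as-\eta s^2/2$ increases as $s$ moves from $0$ to $a$. Therefore

$$
q(h)\ge q(w)\ge\min\{\|g\|^2,c\|g\|\}-\tfrac\eta2m^2 .
$$

Inserting the last two displays into (5) gives

$$
\overline{\min\{\|g\|^2,\ c\|g\|\}}\le R+\tfrac\eta2m^2\le B. \tag{7}
$$

This implies (3), because $\kappa\le1$ and $\kappa\|g\|_1\le\kappa\sqrt d\,\|g\|\le c\|g\|$. If $\kappa M\le c$, the minimum in (7) is at least $\kappa\|g\|^2$, which gives (4).

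**Step 4: The case $\eta>1$.** It suffices to prove (4), since (4) implies (3). If $M\le c$, then $\|g\|^2\le m^2\le B$ and we are done. Otherwise $m=c$. The scalar inequality $\min\{a^2,c|a|\}\ge c|a|-c^2/4$ gives $\langle g,h\rangle\ge c\|g\|_1-dc^2/4$. By (6) and $\|u\|^2\le dc^2$,

$$
q(u)+M\beta\ \ge\ \langle g,h\rangle-\tfrac\eta2dc^2\ \ge\ c\|g\|_1-\eta dc^2 .
$$

Now (5) yields $\frac cd\,\overline{\|g\|_1}\le R/d+\eta m^2\le B$. Since $\kappa\le c/d$, this proves (4). ∎

**Discussion: What Does Norm Clipping Explain?** The comparison with $w$ accounts for two features of the bound.

1. *The term $\min\{c^2,M^2\}$.* The proof in [1] bounds the squared norm of a coordinate-wise clipped vector by $c^2$, although it can be as large as $kc^2$. The bound $c^2$ is valid for $w$, so Step 3 obtains the stated constant. In Step 4 the extra dimension factor is absorbed by $\kappa$.
2. *The factor $d+2$.* For $L\gamma\le1$, the left side of (7) has no dimension factor. It gives (3) with $\sqrt d$ in place of $d+2$, and with the smaller right side $R+L\gamma m^2/2$.

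The tradeoff identified in [1] remains visible in $R$: lowering $k$ raises the compression bias in $\beta$ and lowers the privacy term $L\gamma Ak$.

### 4.2 The Range of the Printed Bound

The next result shows that the condition on $M$ in Theorem 1 is exact. It plays no part in the proof above.

**Theorem 2** (Sharpness). *Fix $1\le k\le d$, $c>0$, $A>0$ and $M>(d+2)\max\{c,1\}$. Let $Q$ be the identity or, if $c\le1$, the stochastic sign quantizer. There is an instance with $N=1$ and $f\in C^\infty$ that satisfies the assumptions of Section 4.1 and violates (4).*

**Proof Sketch.** The objective is a long staircase in which gentle slopes alternate with short cliffs. The noise makes the position within a stair random, so at every late time the iterate may be on either part. The slopes keep $\mathbb E\|\nabla f\|_1$ large and the cliffs keep $\mathbb E\|\nabla f\|^2$ large, both relative to the rate at which $f$ falls. Appendix A contains the complete proof.

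## 5 Related Work

*Norm Clipping.* Chen, Wu and Hong [3] analyze private SGD with norm clipping. They use a stationarity measure of the form in (7), and they bound the bias by comparison with a reference gradient distribution. Koloskova, Hendrikx and Stich [4] obtain tight bounds on this bias. The idea in Step 2, comparing with the clipped true gradient through the Lipschitz property of clipping, comes from this line of work. Hübler, Fatkhullin and He [10] show that the guarantee for normalized SGD deteriorates when it is measured by squared gradient norms, an obstruction similar in spirit to Theorem 2.

*Coordinate-wise Nonlinearities.* The signed half of the dichotomy in [1] follows the analysis of signSGD [8]. Armacki et al. [6] treat coordinate-wise and norm clipping together under symmetric noise. They bound the descent term below by $\min\{\eta_1\|g\|,\eta_2\|g\|^2\}$ for suitable constants $\eta_1,\eta_2$. They bound the step length separately, which costs a factor $\sqrt d$ for coordinate-wise maps. Step 3 instead compares the whole quadratic $q$, and this is what preserves the constants of [1].

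*Biased and Compressed SGD.* Step 1 is the standard descent argument for nonconvex SGD [9]. Treating its linear and quadratic terms together for $L\gamma\le1$ is also standard for biased gradients; see Ajalloeian and Stich [5]. The top-$k$ assumption in [1] follows Alistarh et al. [7].

## 6 Conclusion

The convergence bound for TopAgg follows from the Lipschitz property of clipping and one comparison with norm clipping. With the expectation outside the minimum, it holds with the original constants for all parameters. As printed, it holds for all instances with given $(d,c,M)$ exactly when $M\le(d+2)\max\{c,1\}$.

## A Proof of Theorem 2

We use Doeblin's theorem in the following form [11, Chapters 16–17]. Suppose a Markov kernel satisfies $P(y,\cdot)\ge\delta\nu$ for all $y$, where $\delta>0$ and $\nu$ is a probability measure. Then it has a unique stationary law $\pi$. From any starting point, the law of the chain converges to $\pi$ in total variation, and the time averages of any bounded measurable $G$ converge almost surely to $\pi(G)=\int G\,d\pi$.

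Below, the constants in $O(\cdot)$ do not depend on $\gamma\le1$ or on $T$, and $o(1)$ refers to $T\to\infty$ with $\gamma$ fixed. The Gaussian noise is isotropic and all random draws are independent.

**The staircase.** The hypothesis gives $M>\max\{c,1\}$ and $c/M<\kappa$. We can therefore choose a smooth $1$-periodic function $S:\mathbb R\to(0,M]$ that equals $M$ on an interval of length $c/M^2<1$ and satisfies $I:=\int_0^1S<\kappa$. Put $b=\min\{S,c\}$. Then

$$
\int_0^1\frac Sb\ge1,\qquad\int_0^1\frac{S^2}b\ge\frac c{M^2}\cdot\frac{M^2}c=1. \tag{8}
$$

First run the algorithm from $x_0=0$ on the unbounded objective $-\int_0^{x^{(1)}}S$, where $x^{(1)}$ is the first coordinate of $x$. Its gradient has one nonzero entry, which $\mathrm{top}_k$ keeps. With $y_t=x_t^{(1)}$, both norms of the gradient equal $S(y_t)$, and

$$
y_{t+1}=y_t+\gamma\big(b(y_t)+z_t\big),
$$

where $z_t$ is conditionally centered with conditional variance $O(1)$.

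Modulo $1$, this is a Markov chain. The Gaussian part of $z_t$ bounds its transition density below by a positive constant, which may depend on $\gamma$. So Doeblin's theorem applies. Let $\pi$ be the stationary law and put $r=\pi(b)\ge\min b>0$. The strong law for martingale differences of bounded variance gives $\frac1t\sum_{s<t}z_s\to0$, so

$$
y_t/t\to\gamma r\quad\text{almost surely.} \tag{9}
$$

**The left side.** We estimate $\pi$ by the standard device of testing stationarity against a suitable function. For $G\in\{S,S^2\}$, put $J=\int_0^1G/b$ and let $\Phi$ be a primitive of $G/b-J$. Then $\Phi$ is periodic, has a Lipschitz derivative, and does not depend on $\gamma$. For one step of the chain started from $\pi$, Taylor's formula gives

$$
0=\mathbb E\big[\Phi(y_1)-\Phi(y_0)\big]=\gamma\,\pi(\Phi'b)+O(\gamma^2)=\gamma\big(\pi(G)-Jr\big)+O(\gamma^2).
$$

By (8), $\pi(G)\ge r-O(\gamma)$. For the run started at $0$ we have $\mathbb E\,G(y_t)\to\pi(G)$. Hence the left side of (4) is at least

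$$
\kappa r-O(\gamma)-o(1). \tag{10}
$$

**Making the objective bounded below.** Fix $\rho>1$ with $\rho I<\kappa$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\ell=\rho\gamma rT$ and

$$
f(x)=-\int_0^{x^{(1)}}S(y)\,\chi(y-\ell)\,dy .
$$

This function attains its minimum, and $\Delta\le(\ell+2)I$. Its gradient is bounded by $M$ and is Lipschitz with constant $L=\|S'\|_\infty+M\|\chi'\|_\infty$, which does not depend on $\gamma$ or $T$.

Drive the run on $f$ and the previous run by the same randomness. They agree up to time $T$ on the event $\max_{t\le T}y_t\le\ell$, which has probability $1-o(1)$ by (9). Since the gradients are bounded, (10) also holds for $f$.

**The right side.** The gradient of $f$ has at most one nonzero entry, so we may take $\tau_1=\dots=\tau_d=0$. Since $N=1$, any positive $\sigma_i$ are admissible, and we take $\sigma_i=\gamma$. Both quantizers allow $\tilde\sigma^2\le d/4$. Therefore

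$$
B\le\rho Ir+O(\gamma)+o(1).
$$

By (10), the left side of (4) exceeds $B$ by at least $(\kappa-\rho I)\min b-O(\gamma)-o(1)$. This is positive if we first choose $\gamma$ small and then $T$ large. ∎
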